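Claude

*Autonomous unpublished manuscript*

# Kolmogorov's Strong Law for Sparsely Correlated Data: Bounded Cliques Are Necessary and Sufficient

## 1 INTRODUCTION

Kolmogorov's strong law of large numbers asks only that the mean exist. This makes it, together with its uniform version the Glivenko–Cantelli theorem, the usual starting point for proofs of consistency (eg van der Vaart & Wellner, 1996).

A first moment is still enough for pairwise independent data (Etemadi, 1981) and for U-statistics (Hoeffding, 1961). When dependence is described by a graph, limit theorems and tail bounds usually restrict the neighbourhood sizes or the chromatic number, and assume higher moments (Lumley & Mayer-Hamblett, 2003; Janson, 2004; Janisch & Lehéricy, 2022). Lumley (2005) proved a strong law for sparsely correlated data with neighbourhoods of size $O(n^{d/(d+1)})$, assuming more than $d+1$ moments. He pointed out that this falls short of the classical results.

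Here we determine when a first moment suffices, and what must replace it when neighbourhoods grow. The obstruction turns out to be large cliques. If the cliques are bounded, the neighbourhoods may even be infinite.

Let $G$ be a graph on the indices of $X_1,X_2,\ldots$. The *neighbourhood* $\mathcal S_i$ consists of $i$ and the indices adjacent to it. We distinguish three conditions, each stronger than the one before.

1. $X_i$ and $X_j$ are independent whenever $j\notin\mathcal S_i$.
2. Each $X_i$ is independent of the family $\{X_j:j\notin\mathcal S_i\}$.
3. The families indexed by two disjoint sets with no edge between them are independent.

We call $G$ a *dependency graph* under condition 2, as in Erdős & Lovász (1975), and a *pairwise dependency graph* under condition 1. Lumley (2005) assumes condition 3. All three conditions are inherited by subsets of the data and by functions $f_i(X_i)$.

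A set of indices is a *clique* if every two are adjacent and *stable* if no two are. The *clique number* is the size of the largest clique. Under condition 2 the observations in a stable set are mutually independent.

Our main result is that for identically distributed data whose dependency graph has finite clique number,
$$\bar X_n\text{ converges almost surely}\iff E|X_1|<\infty .$$
No unbounded growth of the clique number, however slow, can be allowed. As a special case, the strong law holds for $X_i=f(\xi_i)$ whenever $Ef(\xi_1)$ exists and is finite and the $\xi_i$ are jointly Gaussian, standardised, and such that among any $k$ of them two are uncorrelated.

If $G$ can be split into finitely many stable sets, the result follows by applying Kolmogorov's theorem to each. But even a triangle-free graph may need a number of stable sets that grows as a power of $n$. Covariance bounds do not suffice either. For clique number $\omega\ge2$, the bound of Alon & Kahale (1998) gives
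$$\operatorname{var}\sum_{i\le n}X_i\le C_\omega\, n^{1-2/(\omega+1)}\sum_{i\le n}\operatorname{var}X_i ,$$
and a power of $n$ is unavoidable (Alon, 1994; see Balla et al., 2020). That factor is too large for the rare events which decide a strong law under a first moment. We prove instead a bound that does not involve the number of observations. It is false under condition 1, so it cannot be deduced from orthogonality.

Section 2 proves this bound and a maximal inequality. Section 3 gives the strong law, and shows that for neighbourhoods of size $M(n)$ the exact condition is $E|X_1|\log(2M(|X_1|))<\infty$. Section 4 shows that under condition 1 alone, bounded cliques cost exactly a factor $\sqrt{\log|X_1|}$. Section 5 treats incomplete U-statistics, and section 6 extends the strong laws to all Glivenko–Cantelli classes.

## 2 A MOMENT INEQUALITY FOR BOUNDED CLIQUES

In this section $G$ is a graph on a finite set $V$, with clique number at most $\omega$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\omega$ and the exponents $p,q$ below. In later sections $C$ may also depend on other quantities that are held fixed.

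Given weights $\pi_i$, put $\pi(U)=\sum_{i\in U}\pi_i$ and $\pi_U=\prod_{i\in U}\pi_i$. By the Ramsey bound of Erdős & Szekeres (1935), a set $U$ containing no clique larger than $r$ and no stable set larger than $a$ satisfies
$$|U|+1\le\binom{a+r}{r}\le(a+1)^r. \tag{2·1}$$

The first lemma is the main step. We show that an event is unlikely to occur together with many of its neighbours, because too many stable sets would then occur. Sums over stable sets were linked to dependency graphs by Shearer (1985) and Scott & Sokal (2005). The device of examining the part of a stable set inside one neighbourhood comes from Shearer (1995) and Alon (1996), who used it to bound independence numbers.

**Lemma 1** *Let $G$ be a dependency graph for events $A_i$ with probabilities $\pi_i$. Let $N$ be the number that occur and $\lambda=EN$. If $\pi(\mathcal S_i)\le2$ for every $i$, then*
$$\operatorname{var}N\lesssim\lambda\log^{\omega-1}(2+\lambda).$$

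Proof: Let $H=\{i:A_i\text{ occurs}\}$ and let $\alpha$ be the size of the largest stable subset of $H$. Put $z=\sum_T\pi_T$, the sum being over all stable sets including the empty one. Then $z$ is the expected number of stable subsets of $H$, so
$$1\le E2^\alpha\le z\le e^\lambda .$$
Thus $\Pr(\alpha\ge\lambda/\log2+t)\le2^{-t}$. Since $N+1\le(\alpha+1)^\omega$ by (2·1), the $L_s$ norms satisfy
$$\|N+1\|_s\lesssim(\lambda+s)^\omega,\qquad s\ge1. \tag{2·2}$$
Also $N^2\lesssim2^\alpha-1$, so $EN^2\lesssim e^\lambda-1$. This proves the lemma for $\lambda\le1$, and we now assume $\lambda>1$.

Fix a positive integer $\ell$. Let $B$ be the event that, for some $i\in H$, the set $H\cap\mathcal S_i\setminus\{i\}$ contains a stable set of size $\ell$. Put $L=\ell+\lceil2\lambda\rceil$ and let $Z$ be the number of stable subsets of $H$ of size at most $L$. We bound $\Pr(B)$ by estimating $E[NZ]$ in two ways.

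For the upper bound, $Z\le(N+1)^L$ and $1\le EZ\le z$. Hölder's inequality and (2·2) give
$$E[NZ]\le\big(E[N^LZ]\big)^{1/L}(EZ)^{1-1/L}\le z\,\|N+1\|_{2L}^2\lesssim zL^{2\omega}. \tag{2·3}$$

For the lower bound, let $z(U)$ be the sum of $\pi_T$ over stable sets $T$ disjoint from $U$. Splitting a stable set into its parts inside and outside $U$ shows that $z\le e^{\pi(U)}z(U)$. Deleting one element of $T$ shows that the sum of $|T|\pi_T$ over the same sets is at most $\lambda z(U)$. By Markov's inequality,
$$\sum_{\substack{T\text{ stable},\ T\cap U=\emptyset\\|T|\le2\lambda}}\pi_T\ \ge\ \tfrac12z(U)\ \ge\ \tfrac12e^{-\pi(U)}z. \tag{2·4}$$

Consider triples $(i,R,T)$ in which

- $R$ is a stable subset of $\mathcal S_i\setminus\{i\}$ with $|R|\le\ell$;
- $T$ is a stable set with $|T|\le2\lambda$, disjoint from $U=\mathcal S_i\cup\bigcup_{j\in R}\mathcal S_j$.

The set $R\cup T$ is stable and has size at most $L$. The pair $(i,R\cup T)$ determines the triple, because $R=(R\cup T)\cap\mathcal S_i$. So $NZ$ is at least the number of triples with $\{i\}\cup R\cup T\subset H$.

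No member of $T$ is adjacent to any other member of $\{i\}\cup R\cup T$. Applying condition 2 to the members of $T$ in turn,
$$\Pr(\{i\}\cup R\cup T\subset H)=\pi_T\Pr(\{i\}\cup R\subset H).$$
We sum over $T$ using (2·4) and $\pi(U)\le2(|R|+1)$, to get
$$E[NZ]\ \ge\ \frac z{2e^2}\,E\sum_{i\in H}\ \sum_{R\subset H}e^{-2|R|},$$
where $R$ ranges over the sets allowed above. On $B$, for some $i\in H$, these include all subsets of a set of size $\ell$. The double sum is then at least $(1+e^{-2})^\ell$. Comparing with (2·3),
$$\Pr(B)\lesssim(\lambda+\ell)^{2\omega}(1+e^{-2})^{-\ell}.$$
We can therefore choose $\ell\lesssim\log(2+\lambda)$ so that $\Pr(B)\lesssim\lambda^{-4\omega}$.

The set $\mathcal S_i\setminus\{i\}$ contains no clique larger than $\omega-1$. Outside $B$, (2·1) therefore gives $|H\cap\mathcal S_i|\le\ell^{\omega-1}$ for every $i\in H$. Non-adjacent events are uncorrelated, so
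$$\operatorname{var}N\le E\sum_{i\in H}|H\cap\mathcal S_i|\le\ell^{\omega-1}\lambda+\|N\|_4^2\Pr(B)^{1/2}.$$
The last term is $\lesssim1$ by (2·2). ∎

To remove the restriction on $\pi(\mathcal S_i)$ we partition the graph. Call $U$ *light* if $\pi(U\cap\mathcal S_i\setminus\{i\})\le1$ for every $i\in U$.

**Lemma 2** *Let the weights $\pi_i\in(0,1]$ have total $\lambda$. Then $V$ can be partitioned into $\lesssim(1+\lambda)^{1-1/\omega}$ light sets. It can also be partitioned into $\lesssim|V|^{1-1/\omega}$ stable sets.*

Proof: We first show, by induction on $\omega$, that if $\lambda\ge1$ there is a light set of weight at least $\lambda^{1/\omega}/2$. For $\omega=1$ the whole of $V$ is light and the lemma is trivial.

Let $\omega\ge2$ and $D=\lambda^{1-1/\omega}$. If some $\mathcal S_i\setminus\{i\}$ has weight at least $D$, apply the induction hypothesis to it. Otherwise, following Lovász (1966), divide $V$ into $\lceil D\rceil$ classes so as to minimise the sum of $\pi_i\pi_j$ over edges within classes. Moving one vertex cannot reduce this sum, so the neighbours of a vertex in its own class have weight at most $D/\lceil D\rceil\le1$. Every class is thus light, and one has weight at least $\lambda/(2D)$.

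Now remove such sets repeatedly. For $x\ge2$, it takes $\lesssim x^{1-1/\omega}$ removals to bring a remaining weight of at most $x$ down to $x/2$ or less. These counts form a geometric series, and a remainder of weight at most 1 is itself light.

For the last assertion take all $\pi_i=1$. A light set then has degrees at most one, and is a union of two stable sets. ∎

**Theorem 3** *Let $G$ be a dependency graph for events $A_i$. Let $N$ be the number that occur and $\lambda=EN$. Then*
$$\operatorname{var}N\lesssim\lambda(1+\lambda)^{1-1/\omega}\log^{\omega-1}(2+\lambda).$$

Proof: Discard null events, and let $N_1,\ldots,N_k$ be the counts in the light sets of Lemma 2. Lemma 1 applies to the graph induced on each set, and $\operatorname{var}N\le k\sum_j\operatorname{var}N_j$. ∎

Because this bound depends on the events only through $\lambda$, it can be interpolated. The result extends the inequality of von Bahr & Esseen (1965) for independent summands. Write
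$$p_\omega=\frac{2\omega}{2\omega-1},\qquad W_n(X)=\max_{k\le n}\Big|\sum_{i\le k}(X_i-EX_i)\Big| .$$

**Theorem 4** *Let $X_1,\ldots,X_n$ be integrable, with a dependency graph of clique number at most $\omega$. For $1\le p<p_\omega$,*
$$EW_n(X)^p\lesssim\sum_{i=1}^nE|X_i|^p .$$

Proof: The case $p=1$ is trivial, so fix $1<p<q<p_\omega$. Note that $q<2$, and that Theorem 3 gives $\operatorname{var}N\lesssim\lambda+\lambda^{2/q}$. We first show that when the $X_i$ are indicators, with probabilities adding to $\lambda$,
$$\|W_n(X)\|_q\lesssim\lambda^{1/q}. \tag{2·5}$$
For $\lambda\le1$ this follows from $W_n\le N+\lambda$ and $EN^q\le EN^2\lesssim\lambda$.

For $\lambda>1$, cut the indices into $2^h\lesssim\lambda$ consecutive blocks, possibly empty, each of total probability at most 2. An initial segment consists of part of one block and, for each $0\le j\le h$, at most one of the $2^{h-j}$ dyadic runs of $2^j$ blocks. The largest centred count over a part of a given block has second moment $\lesssim1$. The count over a given run has variance $\lesssim2^{2j/q}$. Bounding each maximum of squares by their sum,
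$$\|W_n(X)\|_2\lesssim2^{h/2}+\sum_{j=0}^h2^{(h-j)/2}\,2^{j/q}\lesssim2^{h/q},$$
which proves (2·5).

The rest is the interpolation argument of Stein & Weiss (1959). By treating positive and negative parts separately we may assume $X_i\ge0$. Put $\Lambda(s)=\sum_i\Pr(X_i>s)$. Since $X_i\wedge t=\int_0^t1\{X_i>s\}\,ds$, Minkowski's inequality and (2·5) give
$$\|W_n(X\wedge t)\|_q\lesssim\int_0^t\Lambda(s)^{1/q}ds .$$
Also $EW_n((X-t)_+)\le2\int_t^\infty\Lambda(s)\,ds$. Hence
$$\Pr(W_n(X)>2t)\lesssim\Big(\frac1t\int_0^t\Lambda(s)^{1/q}ds\Big)^q+\frac1t\int_t^\infty\Lambda(s)\,ds .$$
Multiply by $t^{p-1}$ and integrate. For the first term use Hardy's inequality, which says that for $u\ge0$ and $p<q$
$$\int_0^\infty\Big(\frac1t\int_0^tu(s)\,ds\Big)^qt^{p-1}dt\le\Big(\frac q{q-p}\Big)^q\int_0^\infty u(t)^q\,t^{p-1}dt .$$
For the second use Fubini's theorem. Both integrals are $\lesssim\int_0^\infty\Lambda(t)t^{p-1}dt=p^{-1}\sum_iEX_i^p$. ∎

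The range of $p$ has to depend on $\omega$. Alon (1994) constructed $n$ unit vectors, with an orthogonal pair among any three, whose sum has length of order $n^{2/3}$. Gaussian variables with these inner products as covariances show that for $\omega=2$ the inequality fails when $p>3/2$. The graphs of Feige (1997) show in the same way that the best exponent tends to 1 as $\omega\to\infty$. We do not know whether $p_\omega$ is best possible for $\omega\ge2$. For Kolmogorov's law it matters only that $p_\omega>1$.

## 3 STRONG LAW OF LARGE NUMBERS

Theorem 4 can take the place of Kolmogorov's maximal inequality in the classical proofs.

**Theorem 5** *Let $X_1,X_2,\ldots$ have a dependency graph with clique number $\omega<\infty$, and let $1\le p<p_\omega$.*

*(a) If $EX_i=0$ and $\sum_iE|X_i|^p<\infty$, then $\sum_iX_i$ converges almost surely.*

*(b) If the $X_i$ are identically distributed and $E|X_1|^p<\infty$, then $n^{1-1/p}(\bar X_n-EX_1)\overset{a.s.}{\to}0$. In particular, $E|X_1|<\infty$ implies $\bar X_n\overset{a.s.}{\to}EX_1$.*

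*(c) If the $X_i$ are identically distributed and $E|X_1|=\infty$, then $\limsup|\bar X_n|=\infty$ almost surely.*

Proof: (a) By Theorem 4,
$$E\sup_{k>n}\Big|\sum_{n<i\le k}X_i\Big|^p\lesssim\sum_{i>n}E|X_i|^p\to0,$$
so the partial sums are almost surely Cauchy.

(b) Choose $q\in(p,p_\omega)$ and put $Y_i=X_i1\{|X_i|\le i^{1/p}\}$. Then
$$\sum_ii^{-q/p}E|Y_i|^q=E\Big[|X_1|^q\sum_{i\ge|X_1|^p}i^{-q/p}\Big]\lesssim E|X_1|^p .$$
Part (a) and Kronecker's lemma give $n^{-1/p}\sum_{i\le n}(Y_i-EY_i)\overset{a.s.}{\to}0$. By the Borel–Cantelli lemma $X_i=Y_i$ eventually. Finally $|EX_i-EY_i|=o(i^{1/p-1})$, and these terms add to $o(n^{1/p})$.

(c) Fix $K$ and let $A_i=\{|X_i|>Ki\}$, so that $\lambda_n=\sum_{i\le n}\Pr(A_i)\to\infty$. For $q>1$ we have $\sum_i\Pr(A_i)/(1+\lambda_i)^q<\infty$. By (a) the series $\sum_i(1_{A_i}-\Pr(A_i))/(1+\lambda_i)$ converges, and Kronecker's lemma gives $\lambda_n^{-1}\sum_{i\le n}1_{A_i}\overset{a.s.}{\to}1$. As $K$ is arbitrary, $X_n/n$ is unbounded, and hence so is $\bar X_n$. ∎

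We now let the cliques grow. Let $M:[0,\infty)\to[1,\infty)$ be nondecreasing, with $M(x)/x^\beta$ nonincreasing on $[1,\infty)$ for some $\beta<1$. Call $G$ *$M$-sparse* if, for some fixed $\omega$ and every $n$, the first $n$ indices can be split into $O(M(n))$ classes, none containing a clique larger than $\omega$.

For $M\equiv1$ this says that the clique number is finite. By greedy colouring, the condition also holds with $\omega=1$ whenever the neighbourhoods among the first $n$ observations have size $O(M(n))$.

**Theorem 6** *For a distribution $P$ on the line, the following are equivalent.*

*(i) $\int|x|\log(2M(|x|))\,dP(x)<\infty$.*

*(ii) $P$ has a finite mean, and $\bar X_n$ converges to it almost surely for every sequence with marginals $P$ and an $M$-sparse dependency graph.*

*(iii) $\bar X_n$ has an almost sure finite limit for every sequence with marginals $P$ that consists of independent panels, the panel containing $i$ having at most $M(i)$ members.*

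Proof: Assume (i). Fix $p\in(1,p_\omega)$ and $\epsilon>0$, and put $Y_i=X_i1\{|X_i|\le i\}$. For $n=2^k$ and $i\le n$ write $Y_i=Y_i'+Y_i''$, where $Y_i'=Y_i1\{|Y_i|\le n/M(n)\}$. Theorem 4 in each class, followed by Hölder's inequality, gives
$$EW_n(Y')^p\lesssim M(n)^{p-1}\sum_{i\le n}E|Y_i'|^p .$$
Also $EW_n(Y'')\le2\sum_{i\le n}E|Y_i''|$. With $\psi_n(x)=x\min\{1,xM(n)/n\}^{p-1}$, we obtain
$$\Pr(W_n(Y)>\epsilon n)\lesssim\frac1n\sum_{i\le n}E\big[\psi_n(|X_i|)1\{|X_i|\le n\}\big]. \tag{3·1}$$
For $1\le x\le n$ we have $xM(n)/n\le M(x)(x/n)^{1-\beta}$. Consequently
$$\sum_{k:\,2^k\ge x}\psi_{2^k}(x)\lesssim x\log(2M(x)),$$
and the same holds for $x<1$ because then $\psi_n(x)\le x\psi_n(1)$. The bounds (3·1) are therefore summable over $k$, and $2^{-k}W_{2^k}(Y)\overset{a.s.}{\to}0$. Since $X_i=Y_i$ eventually and $EY_i\to EX_1$, (ii) follows. Clearly (ii) implies (iii).

Now assume (iii). The independent case shows that $P$ has a finite mean. Suppose that (i) fails, say on the positive half-line. Put
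$$I_j=(2^j,2^{j+1}],\qquad b_j=2^jP(I_j),\qquad\mu_k=\lfloor\log_2M(2^k)\rfloor .$$
Then $\sum_{j\ge0}b_j<\infty$, $\sum_{j\ge0}b_j\mu_j=\infty$ and $k-\mu_k\to\infty$. Let $J_k=\{k-\mu_k,\ldots,k\}$ and $a_k=\sum_{j\in J_k}b_j$. We have $a_k\to0$. We also have $\sum_ka_k=\infty$, since $j\in J_k$ whenever $j\le k\le j+\mu_j$.

For each large $k$, divide the block $2^k\le i<2^{k+1}$ into consecutive panels of size $2^{\mu_k}$, and fill the panels independently as follows.

- Select at most one level, taking $j\in J_k$ with probability $2^{\mu_k-k}b_j$.
- If $j$ is selected, cut the panel into consecutive runs of length $2^{k-j}$. Choose one run uniformly and fill it with draws from $P$ conditioned on $I_j$.
- Fill all remaining places with draws from $P$ conditioned on the complement of $\bigcup_{j\in J_k}I_j$.

The finitely many earlier observations are independent draws from $P$. A given index lies in a chosen run of level $j$ with probability $2^{-j}b_j=P(I_j)$, so every marginal is $P$.

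Block $k$ contains a chosen run with probability at least $1-e^{-a_k}$. The blocks are independent, so almost surely infinitely many contain one. Such a run has length $o(2^k)$ and sum greater than $2^k$, which is impossible if $\bar X_n$ has a finite limit. ∎

The proof of (ii) also applies to mean zero variables that are not identically distributed, provided each $|X_i|$ is stochastically smaller than a variable $\xi$ satisfying (i). In that case (3·1) is at most $E[\psi_n(\xi)1\{\xi\le n\}]+n\Pr(\xi>n)$, which is still summable over $n=2^k$. So in Theorem 2 of Lumley (2005), where the tails are $O(t^{-\alpha})$, the requirement $\alpha>d+1$ can be replaced by $\alpha>1$ for every $d$.

We can now make precise the sense in which bounded cliques are necessary.

**Corollary 7** *Consider identically distributed integrable sequences.*

*(a) Let $\omega(n)$ be a nondecreasing sequence of positive integers. The strong law holds for all such sequences having a dependency graph with clique number at most $\omega(n)$ on the first $n$ indices, for every $n$, if and only if $\omega(n)$ is bounded.*

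*(b) Let $G$ be a fixed graph. The strong law holds along every subsequence of every such sequence with dependency graph $G$ if and only if $G$ has finite clique number.*

*Both statements remain true with condition 3 in place of condition 2.*

Proof: Sufficiency is Theorem 5. If $\omega(n)\to\infty$, let $M(x)=\inf_n\omega(n)\max\{1,x/n\}^{1/2}$. This function is admissible with $\beta=1/2$, tends to infinity, and satisfies $M(n)\le\omega(n)$. Some $P$ with a finite mean violates (i), and the panels constructed in Theorem 6 prove (a).

If $G$ has arbitrarily large cliques, it has cliques of any prescribed sizes, each lying beyond the previous one. Put the panels of such a counterexample on these cliques, and independent draws from $P$ elsewhere. This proves (b). Both constructions satisfy condition 3. ∎

## 4 PAIRWISE INDEPENDENCE

Etemadi's theorem might suggest that condition 1 is enough for Theorem 5. It is not, and the loss can be measured exactly.

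**Theorem 8** *(a) Let the $X_i$ be identically distributed, with a pairwise dependency graph of finite clique number. If $E|X_1|\sqrt{\log(2+|X_1|)}<\infty$, then $\bar X_n\overset{a.s.}{\to}EX_1$.*

*(b) Let $g\ge1$ satisfy $g(x)=o(\sqrt{\log x})$. There are identically distributed $X_i\ge0$, with a pairwise dependency graph of clique number at most 4, such that $E[X_1g(X_1)]<\infty$ and $\limsup\bar X_n>EX_1$ almost surely.*

Proof: (a) As in Etemadi (1981) we may assume $X_i\ge0$, and by monotonicity it is enough to prove convergence along $n=\lfloor\theta^k\rfloor$ for each $\theta>1$. Almost surely $\max_{i\le n}X_i\le n$ for large $n$. Put $\gamma=1/(4\omega)$.

By the partition into stable sets in Lemma 2, the average of $X_i1\{X_i\le n^\gamma\}$ over $i\le n$ has variance $\lesssim n^{2\gamma-1/\omega}$. It therefore converges almost surely to $EX_1$ along the subsequence.

It remains to treat $Y_i=X_i1\{n^\gamma<X_i\le n\}$. The theorem of Motzkin & Straus (1965) says that, for nonnegative $y_i$, the sum of $y_iy_j$ over ordered adjacent pairs is at most $(1-1/\omega)(\sum y_i)^2$. The other terms of $(\sum y_i)^2$ thus make up at least a fraction $1/\omega$ of it, and
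$$E\bar Y_n^2\le\omega\big(n^{-1}EY_1^2+(EY_1)^2\big).$$
The first terms have a finite sum over $k$ because $EX_1<\infty$. For the second, a given $x$ satisfies $n^\gamma<x\le n$ for $\lesssim\log(2+x)$ values of $k$. Minkowski's inequality then gives
$$\Big(\sum_k(EY_1)^2\Big)^{1/2}\lesssim E\Big[X_1\sqrt{\log(2+X_1)}\Big]<\infty .$$
So $\bar Y_n\overset{a.s.}{\to}0$ along the subsequence.

(b) We use an orthogonality graph of a kind familiar in Ramsey theory (Alon & Krivelevich, 1997). For an odd prime $q$, let $V_q$ be the set of points $u$ of projective 3-space over $\mathbb F_q$ with $u\cdot u\ne0$. There are $q^3-q$ of them. Join $u$ and $v$ if $u\cdot v=0$. The members of a clique are linearly independent, so there are at most four.

Choose a line $\mathcal L$ uniformly from the $(q^2+1)(q^2+q+1)$ projective lines, and let $H_0=V_q\cap(\mathcal L\cup\mathcal L^\perp)$. No point of $V_q$ lies on both lines, so $\Pr(u\in H_0)=a$, where $a=2/(q^2+1)$. Two distinct non-adjacent points belong to $H_0$ only if the line through them is $\mathcal L$ or $\mathcal L^\perp$. For such points
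$$\Pr(u,v\in H_0)=\rho a^2,\qquad\rho=\frac{q^2+1}{2(q^2+q+1)}<\frac12 .$$

Given $0<\delta\le1/2$, $t\ge q^2$ and $\kappa\in[1/2,1]$, put $\pi=\delta/t$ and define a random set $H$ as follows. With probability $\delta^2$, include each point of $V_q$ independently with probability $\kappa/t$. Otherwise, include each point of $H_0$ independently with probability
$$\frac{(1-\kappa\delta)\pi}{(1-\delta^2)a}\le1 .$$
Then $\Pr(u\in H)=\pi$, and for distinct non-adjacent points
$$\Pr(u,v\in H)=\pi^2\Big[\kappa^2+\rho\,\frac{(1-\kappa\delta)^2}{1-\delta^2}\Big].$$
The bracket is less than 1 at $\kappa=1/2$ and greater than 1 at $\kappa=1$. Choose $\kappa$ to make it equal to 1. The events $\{u\in H\}$ then satisfy condition 1. If $|V_q|/t$ is large, Chebyshev's inequality in the first branch gives
$$\Pr\big(t|H|\ge|V_q|/4\big)\ge\delta^2/2. \tag{4·1}$$

Now take integers $h_j$ with $h_1$ large and $h_{j+1}\ge2h_j$, and put $t_j=2^{10h_j}$ and $\delta_j=h_j^{-1/2}$. The assumption on $g$ lets us make $\sum_j\delta_jg(t_j)$ as small as we please. Let $P$ give mass $\delta_j/t_j$ to $t_j$ for each $j$, and its remaining mass to zero.

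Choose primes $q_k\in(2^k,2^{k+1})$, and form the sequence from consecutive independent blocks indexed by $V_{q_1},V_{q_2},\ldots$. If $4h_j\le k<5h_j$, construct $H$ in block $k$ with parameters $\delta_j$ and $t_j$. Set $X_u=t_j$ for $u\in H$, and otherwise draw $X_u$ independently from $P$ conditioned to differ from $t_j$. Fill all other blocks with independent draws from $P$. The marginals are $P$ and condition 1 holds.

For $4h_j\le k<5h_j$ we have $q_k^2\le t_j$ and $|V_{q_k}|/t_j\ge2^{2h_j-1}$, so (4·1) applies. Since $\sum_jh_j\delta_j^2=\infty$, almost surely infinitely many blocks have average at least $1/4$. Each block contains at least a fixed fraction of the indices up to its end. Hence $\limsup\bar X_n\ge c$ for an absolute constant $c>0$, while $EX_1=\sum_j\delta_j$ can be made less than $c$. ∎

Taking $\delta=1/4$ and $t=q^2$ in this construction gives $\operatorname{var}|H|\ge(E|H|)^2/16$, with $E|H|\to\infty$ as $q\to\infty$. Thus Theorem 3 also fails under condition 1.

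## 5 INCOMPLETE U-STATISTICS

Incomplete U-statistics are a principal example in Lumley (2005). Let $Z_1,Z_2,\ldots$ be independent and identically distributed measurements on subjects, and let the design $e_1,e_2,\ldots$ be a fixed sequence of distinct sets of $r$ subjects. Put $X_i=h(Z_u:u\in e_i)$ for a symmetric kernel $h$.

Let $m(n)$ be the number of subjects appearing in $e_1,\ldots,e_n$. Call the design *balanced* if no subject appears in more than $O(n/m(n))$ of these sets. Since $n\le m(n)^r$, the neighbourhoods then have size $O(n^{1-1/r})$, and Theorem 6 gives the strong law when $E|h|\log(2+|h|)<\infty$. Whether the logarithm is needed depends on the order.

**Theorem 9** *(a) For every balanced design of order 2, $E|h|<\infty$ implies $\bar X_n\overset{a.s.}{\to}Eh$.*

*(b) Let $g\ge1$ be nondecreasing, with $g(x)=o(\log x)$. There are a balanced design of order 3 and a kernel $h\ge0$ such that $E[hg(h)]<\infty$ and $\limsup\bar X_n=\infty$ almost surely.*

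Proof: (a) Again assume $h\ge0$ and work along $n=\lfloor\theta^k\rfloor$, where we may replace $h$ by $h_n=h\wedge n$. Put $\bar h_n(z)=Eh_n(z,Z_1)$. The variables
$$h_n(Z_u,Z_v)-\bar h_n(Z_u)-\bar h_n(Z_v)+Eh_n$$
are orthogonal for distinct pairs. Their average over the first $n$ pairs has second moment at most $Eh_n^2/n$, which is summable over $k$.

It remains to show that $n^{-1}\sum_ud_n(u)\bar h_n(Z_u)\to2Eh$, where $d_n(u)$ counts the appearances of subject $u$. With $\bar h_K$ in place of $\bar h_n$, for fixed $K$, this sum has mean $2Eh_K$ and variance $\lesssim1/m(n)\le n^{-1/2}$, so it converges almost surely. For $n\ge K$ the error in this replacement is nonnegative. By balance it is at most a constant, independent of $K$, times the ordinary average of $\bar h_\infty-\bar h_K$ over the first $m(n)$ subjects to appear. That average tends to $E(h-h_K)$, and we let $K\to\infty$.

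(b) Take rapidly increasing powers of two $m_0,m_1,\ldots$, with $m_j\ge m_{j-1}^2$. At stage $j$ write $m=m_j$ and $D=m_{j-1}$, and introduce new subjects $a_x,b_x,c_x$ for $x\in\{0,\ldots,m-1\}$, with subscripts taken modulo $m$.

First, for each of the $m/D$ consecutive intervals of length $D$ in turn, list the triples $\{a_x,b_y,c_z\}$ with $x,y,z$ in that interval and $x+y+z\equiv0\pmod D$. Then, in rounds $s=1,\ldots,\log_2(m/D)$, list the triples
$$\{a_x,\ b_{x+D+s},\ c_{x+y}\},\qquad0\le x<m,\quad0\le y<2^sD .$$
All the triples are distinct.

In the first part of a stage $j\ge2$, when $w$ intervals have been completed, we have $n\ge(w+1)D^2$ and $m(n)\lesssim(w+1)D$, and no subject has appeared more than $2D$ times. During round $s$, $n$ is of order $2^sDm$ and $m(n)\lesssim m$, and no subject has appeared more than $2^{s+1}D$ times. So the design is balanced.

Let the $Z_u$ be uniform on $\mathbb R/\mathbb Z$ and put
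$$h(z_1,z_2,z_3)=\phi(z_1+z_2)+\phi(z_2+z_3)+\phi(z_1+z_3).$$
Here $\phi$ equals $jm_j$ on a set of measure $1/(m_j\log_2m_j)$ for each $j\ge1$, and is zero elsewhere. Then $E[hg(h)]\lesssim\sum_jj\,g(3jm_j)/\log m_j$, which is finite if the $m_j$ grow fast enough.

At stage $j$ there are at least $\frac12m\log_2m$ pairs $\{a_x,b_{x+D+s}\}$, and the corresponding sums of measurements are uniform and pairwise independent. By the second moment method, with probability at least $1/3$ one of them has $\phi=jm$. That pair lies in $2^sD$ triples of its round, so $\bar X_n\gtrsim j$ at the end of the round. These events are independent between stages, so infinitely many occur. ∎

## 6 GLIVENKO–CANTELLI THEOREM

Lumley (2005) deduced uniform laws of large numbers for classes with finite bracketing numbers. No bracketing assumption is needed. Write $\mathbb P_nf=n^{-1}\sum_{i\le n}f(X_i)$, and $\|\cdot\|_{\mathcal F}$ for the supremum over $f\in\mathcal F$.

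**Theorem 10** *Let the $X_i$ have common distribution $P$ on a measurable space and an $M$-sparse dependency graph. Let $\mathcal F$ be a class of measurable functions that is Glivenko–Cantelli for independent sampling from $P$, with a measurable envelope $F$ satisfying $P[F\log(2M(F))]<\infty$. Then $\|\mathbb P_n-P\|_{\mathcal F}\to0$ outer almost surely. In particular, if the clique number is finite, $PF<\infty$ suffices.*

Proof: Fix $\epsilon>0$. Since $PF<\infty$, convergence under independent sampling also holds in outer mean. So there are an integer $L$ and a measurable function $\Phi$ with $P^L\Phi\le\epsilon L$ and
$$\Big\|\sum_{j\le L}\big(f(x_j)-Pf\big)\Big\|_{\mathcal F}\le\Phi(x_1,\ldots,x_L)\le\sum_{j\le L}\big(F(x_j)+PF\big).$$
Choose $K\ge PF$ so that $F_K=F1\{F>K\}$ has $PF_K\le\epsilon$. With $\Psi=\min\{\Phi,2KL\}$ we have $\Phi\le\Psi+\sum_jF_K(x_j)$.

Let $n=2^k$. By Lemma 2 in each class, and concavity, the first $n$ indices split into
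$$\chi\lesssim M(n)^{1/\omega}n^{1-1/\omega}\lesssim n^{1-(1-\beta)/\omega}$$
stable sets. Cut each stable set, in increasing order, into groups of $L$ indices and a remainder. Every initial segment of $\{1,\ldots,n\}$ consists of complete groups and at most $L\chi$ other indices. Therefore
$$\max_{n'\le n}\Big\|\sum_{i\le n'}\big(f(X_i)-Pf\big)\Big\|_{\mathcal F}\le\sum_{\text{groups }J}\Psi(X_i:i\in J)+2KL\chi+\sum_{i\le n}F_K(X_i).$$

The first term has mean at most $\epsilon n$. Its summands are bounded, and are independent within each stable set, so its variance is $\lesssim\chi n$. By Chebyshev's inequality and the Borel–Cantelli lemma it is at most $2\epsilon n$ for all large $k$. The second term is $o(n)$. The third is eventually at most $2\epsilon n$ by Theorem 6.

Taking $n/2<n'\le n$, we see that $\|\mathbb P_{n'}-P\|_{\mathcal F}$ has a measurable upper bound that is almost surely at most $10\epsilon$ for all large $n'$. ∎
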